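# Synchronization on Grids at the Information-Theoretic Limit, without Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of group-valued vertex labels on the $d$-dimensional grid from one noisy measurement per edge. Abbe et al. (2018) gave efficient algorithms for small noise. El Alaoui (2021) asked whether efficient recovery extends to the information-theoretic limit. He obtained a positive answer for two labels, given long-range side information and an unproved assumption about a spin glass free energy.

We answer the question unconditionally and without side information, for every finite group under uniform corruption and every $d\ge2$. Our algorithm runs in near-linear time and beats random guessing everywhere above the threshold. At all but countably many noise levels, its Hamming error is arbitrarily close to Bayes-optimal. We also prove El Alaoui's conjecture that two natural definitions of the threshold coincide.

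The algorithm decodes constant-sized blocks up to a global shift and then aligns them. The main step of the analysis is a generalization argument: an interface between two plausible labelings would have a short description, and an object with a short description cannot fit the noise.

## 1 Introduction

Recovering hidden labels from noisy pairwise comparisons is a basic task in structured prediction, community detection and computer vision. On complete and random graphs, such problems are believed to have a *hard phase*, in which recovery is statistically possible but computationally infeasible (Perry et al., 2018). Many measurement graphs are instead geometric. For example, one may have to align a lattice of image patches, each rotated by an unknown multiple of $90^\circ$, from unreliable comparisons of neighbors. We consider the following model.

> **Model 1.** Fix a finite group $G$ of order $q\ge2$, a dimension $d\ge2$ and a signal strength $\lambda\in(0,1)$. The vertices of $\Lambda_n=\{1,\dots,n\}^d$ carry independent uniform labels $\theta_x\in G$. Independently for each edge $(u,v)$ with $v=u+e_i$, the measurement $X_{uv}$ equals $\theta_u^{-1}\theta_v$ with probability $\lambda$, and is uniform otherwise. Given $X$, we seek $\hat\theta$ with large accuracy
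> $$\mathrm{acc}(\hat\theta)=\max_{g\in G}\;n^{-d}\,\big|\{x:\hat\theta_x=g\theta_x\}\big|.$$

For $G=\{\pm1\}$, each edge is flipped with probability $p=(1-\lambda)/2$.

Globerson et al. (2015) and Foster, Reichman and Sridharan (2017) studied the binary problem for small $p$, with additional noisy observations of the vertices. Foster et al. decode each small component of the graph up to a sign. This leaves a small class of viable labelings, from which the side information selects one, and a learning-theoretic bound controls the error by the logarithm of the size of the class.

Without side information, Abbe et al. (2018) showed that recovery has a nontrivial threshold when $d\ge3$, and also for two labels when $d=2$. Their algorithms require the noise to be sufficiently small. El Alaoui (2021) asked whether group synchronization on $\mathbb Z^d$ can be done efficiently all the way to the threshold. To our knowledge, his conditional result for two labels with side information is the strongest previous answer. Appendix A discusses further related work.

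**Challenges and Results.** No formula for the threshold is known, so an algorithm has to work from the bare fact that recovery is possible. This fact yields local decoding rules with small error probability, but gives no control on how far those rules must look. Their errors could therefore be dependent enough to form surfaces that cut the grid apart. In percolation theory, the corresponding obstacle is removed by the theorem of Grimmett and Marstrand (1990), whose proof relies on cluster exploration and positive association. Neither is available for the posterior in Model 1.

Like Foster et al., we decode small components up to a shift. In the analysis, an imaginary decoder receives one group element per component as side information. Its success shows that the possible interfaces between two plausible labelings form a small class. No member of a small class can pass mostly through the places where the local rules fail, so large interfaces do not occur (Theorem 2). This yields a near-linear time algorithm (Theorem 1). Its accuracy matches a lower bound on the error of every estimator (Theorem 3), and El Alaoui's conjecture follows (Example 1).

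### 1.1 Preliminaries

Logarithms are natural, distances are in $\ell_\infty$, and $B_R(x)$ is the ball of radius $R$ around $x$. Model 1 is defined in the same way on any box and on $\mathbb Z^d$. We call a pair $(\theta,X)$ with this law *planted at $\lambda$*. Its *noise* variables $\theta_uX_{uv}\theta_v^{-1}$ are i.i.d. and independent of $\theta$, and we write $\pi_\lambda$ for their law.

We use two operations. To *degrade* from $\lambda$ to $\lambda'<\lambda$, keep each measurement with probability $\lambda'/\lambda$ and otherwise redraw it uniformly. To *change gauge* by a labeling $\tau$, replace $\theta_x$ by $\theta_x\tau_x$ and $X_{uv}$ by $X^\tau_{uv}=\tau_u^{-1}X_{uv}\tau_v$. A change of gauge preserves the noise.

On $\mathbb Z^d$, let $\nu_x^R$ be the law of $\theta_x$ given $X$ and the labels outside $B_R(x)$. By the Markov property it depends only on variables in $B_{R+1}(x)$. As $R\to\infty$ it converges to the law $\nu_x$ of $\theta_x$ given $\mathcal T=\bigcap_R\sigma(X,\theta_{B_R(0)^c})$. Define
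$$a(\lambda)=\mathbb E\max_g\nu_0(g),\qquad \lambda_c=\inf\{\lambda:a(\lambda)>1/q\}.$$
Thus $a(\lambda)$ is the accuracy of an observer who is also told the labels at infinity.

Part of the label may stay hidden even from this observer. Let $N(\lambda)=\{k\in G:\nu_0(k\,\cdot)=\nu_0\text{ a.s.}\}$. This subgroup is normal, because $(g\theta,X)$ and $(\theta,X)$ have the same law. Degrading replaces $\nu_0$ by a conditional expectation of it, so $a$ is nondecreasing and $N$ is nonincreasing in $\lambda$.

**Parameter range.** We treat $G,d,\lambda$ and the target accuracy as constants. The left limit $a(\lambda-)$ equals $a(\lambda)$ outside a countable set, and it exceeds $1/q$ for every $\lambda>\lambda_c$. Sampling from a fixed finite distribution takes unit time.

## 2 Inference for Constant-Sized Cells

This section constructs the local rules. We begin with two facts about $\mathbb Z^d$. Omitted proofs are in Appendix B.

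**Lemma 1 (Averaging).** As the side of a cube $Q$ tends to infinity:

1. For continuous $F$, the average of $F(\theta_x,\nu_x)$ over $Q$ converges in probability to its mean.
2. The average of $f_x(\theta_x)-\mathbb E[f_x(\theta_x)\mid\mathcal T]$ over $Q$ tends to $0$ in $L^2$, uniformly over $\mathcal T$-measurable functions $f_x:G\to[0,1]$.

A function of $\theta$ is *invariant* if it is unchanged by every global shift $\theta\mapsto g\theta$. We call $\lambda$ *regular* if $\mathbb E[f\mid\mathcal T]=\mathbb E[f\mid X]$ for every invariant function $f$ of finitely many labels.

**Lemma 2.** Almost every $\lambda\in(0,1)$ is regular.

Fix $\lambda_1>\lambda_2>\lambda_3$ such that $\lambda_1,\lambda_3$ are regular and $N(\lambda_1)=N(\lambda_3)=:N$. Since $N(\cdot)$ changes only finitely often, such values exist arbitrarily close to any given $\lambda$ and below it. Put $\Gamma=G/N$.

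The *reference process* starts from $(\theta,X)$ planted at $\lambda_1$ and an independent uniform labeling $\tau$. It sets $\theta'=\theta\tau$, degrades $X^\tau$ to $X'$ at level $\lambda_2$, and degrades $X'$ to $X''$ at level $\lambda_3$.

We partition $\mathbb Z^d$ into *cells* $Q_z=rz+[0,r)^d$, for $z\in\mathbb Z^d$. A rule has *range* $R$ if it reads only variables within distance $R$ of the cells concerned.

**Proposition 1 (Local rules).** For every $\delta>0$ there are integers $r,R$ and range-$R$ functions $s_z=s_z(\theta,X)$ and $s_z''=s''_z(\theta',X'')$ with values in $\Gamma$, called *phases*. Shifting the labels by $g$ multiplies the phases on the left by $gN$. In the reference process, each of the following holds with probability at least $1-\delta$.

- **(a)** For adjacent $z,z'$: $\;s_z^{-1}s_{z'}=T_{zz'}(X)$, for a rule $T_{zz'}$ of range $R$.
- **(b)** For any $z$: $\;s_z^{-1}s''_z=T_z(X,\tau,X'')$, for a rule $T_z$ of range $R$.
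- **(c)** For any $z,z'$: $\;(s''_z)^{-1}s''_{z'}=T''_{zz'}(X'')$, for a rule whose range is finite but depends on $z-z'$.

There are also range-$R$ rules $t_x(X)\in G$ with $\Pr(\theta_x\in s_zt_x)\ge|N|\,a(\lambda_1)-\delta$ for $x\in Q_z$. All of these rules commute with translations of the cells.

The phase plays the role of the unknown sign of a component in Foster et al. Once the phases are known up to one global shift, the rules $t_x$ give a nearly optimal labeling.

## 3 Inference for the Whole Grid

### 3.1 Upper Bound: Inference with Overlapping Blocks

**Theorem 1 (Main Theorem).** For every $G$, $d\ge2$, $\lambda$ and $\eta>0$, Algorithm 1 with suitable constants runs in time $O(n^d\log n)$ and satisfies, with probability $1-o_n(1)$,
$$\mathrm{acc}(\hat\theta)\ge a(\lambda-)-\eta .$$

An *$\ell$-block* is a cube of cells $\ell i+[0,2\ell)^d$, with index $i\in\mathbb Z^d$. Blocks with adjacent indices share half of their cells.

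> **Algorithm 1.**
>
> **Stage 1.** Degrade $X$ to level $\lambda_1$. Enlarge each $\ell_0$-block by $\ell_0$ cells on every side. By enumeration, sample a labeling $\sigma$ from the posterior given the measurements in the enlarged block. Record $\hat s_z=s_z(\sigma,X)$ for the cells of the block.
>
> **Stage 2.** Repeatedly merge the estimates on $\ell_k$-blocks into estimates on $\ell_{k+1}$-blocks, aligning neighbors by majority vote on their overlap (Appendix D).
>
> **Stage 3.** Given the final estimate $\hat s$, draw $\hat\theta_x$ uniformly from the coset $\hat s_zt_x$, independently for all $z$ and $x\in Q_z$.

### 3.2 Main Theorem: Proof Sketch

The difficulty lies in Stage 1, which uses a margin no wider than the block itself. Proposition 1(c) would need an uncontrolled margin. Since the truth and a posterior sample are both planted for the same measurements, we compare two such labelings $\theta,\sigma$ through their *relative phases*
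$$\phi_z=s_z(\sigma,X)\,s_z(\theta,X)^{-1}.$$

**Definition 1.** A *window* is a $\rho$-block. It is *$\beta$-mixed* if no value of $\phi$ occupies at least a $1-\beta$ fraction of its cells.

**Theorem 2 (Mixed windows are sparse).** Let $\beta\in(0,1/4)$ and $A\ge1$. For all sufficiently small $\delta$ there are $\rho$ and $D$ with the following property. Let $(\theta,\sigma,X)$ be jointly distributed on a box $\Lambda$ so that both $(\theta,X)$ and $(\sigma,X)$ are planted at $\lambda_1$. Then any $L$ distinct windows at distance at least $D$ from $\Lambda^c$ are all $\beta$-mixed with probability at most $e^{-AL}$.

Suppose the theorem fails, and condition on the event that the windows are mixed. This conditioning carries at most $K=AL$ nats of information, while the windows contain at least $L\rho$ lines. We locate the interface on many of these lines at once, in three steps.

1. *The relative phases are predictable from degraded data.* Using $O(K)$ nats, we can adjust the degradation so that $\sigma$ is exactly planted again. Proposition 1(c) and one group element per window then determine most of $\phi$.
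2. *Hence they have low entropy.* Degradation destroys a fixed fraction of the information that the noise carries about any variable. It follows that $O(K)$ nats determine $\phi$ at most of the points of any well-spread list. The hidden constant does not depend on $\delta$.
3. *Hence the interface has a short description.* We run an $M$-ary search on all lines in parallel. Each round shrinks the intervals by a factor $M$, and multiplies the information per line by a constant independent of $M$.

For large $M$ and $\rho$, the search ends with many adjacent pairs having different relative phases, at negligible information per pair. Each such pair is a failure of rule (a), which contradicts a generalization bound (Lemma 7).

For an estimate $\hat s$ on a block, let $\mathrm{err}(\hat s)$ be the minimum over $g\in\Gamma$ of the fraction of cells with $\hat s_z\ne g\,s_z(\theta,X)$. A Peierls argument turns Theorem 2 into the guarantee that Stage 2 needs.

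**Corollary 1.** For every $\alpha>0$ and all sufficiently small $\delta$, there is $\ell_0$ such that Stage 1 achieves $\mathbb E\,\mathrm{err}(\hat s)\le\alpha$ on each block.

### 3.3 Lower Bound

The error of Algorithm 1 cannot be improved, even with unlimited computation and a small amount of side information of any kind.

**Theorem 3.** For every $\eta>0$ there is $\kappa>0$ such that the following holds for large $n$. If $I(\theta;Z\mid X)\le\kappa n^d$, then every estimator based on $(X,Z)$ has $\mathbb E\,\mathrm{acc}(\hat\theta)\le a(\lambda)+\eta$.

## 4 Concrete Results for Specific Models

**Example 1 (Two labels).** Let $G=\{\pm1\}$. Two thresholds appear in the literature. That of Abbe et al. uses all measurements on $\mathbb Z^d$:
$$\lambda_{\rm pair}=\inf\Big\{\lambda:\liminf_{|u-v|\to\infty}\mathbb E\big|\mathbb E[\theta_u\theta_v\mid X]\big|>0\Big\}.$$
That of El Alaoui uses a finite box, together with observations $Z_{uv}=\sqrt{\kappa/n^d}\,\theta_u\theta_v+\mathcal N(0,1)$ for all pairs. It is the infimum $\lambda_{\rm box}$ of those $\lambda$ for which
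$$n^{-2d}\sum_{u,v\in\Lambda_n}\mathbb E\big[\mathbb E[\theta_u\theta_v\mid X,Z]^2\big]\tag{1}$$
stays bounded away from zero as $n\to\infty$ and then $\kappa\to0$. For every $d\ge2$,
$$\lambda_{\rm pair}=\lambda_{\rm box}=\lambda_c .$$

The first equality was conjectured by El Alaoui (2021, Section 2). Above this common value, Algorithm 1 succeeds without $Z$.

**Example 2 (Cyclic groups and permutations).** For $\mathbb Z_q$, for the symmetric groups, and for every other finite group, no estimator has expected accuracy above $1/q+o(1)$ when $\lambda<\lambda_c$. Algorithm 1 beats $1/q$ by a constant when $\lambda>\lambda_c$. Thus grids have no hard phase, however large the group.

**Example 3 (Weak vertex observations).** Suppose that each binary label is also observed with flip probability $1/2-\epsilon$, as in Foster et al. These observations carry $O(\epsilon^2n^d)$ nats. By Theorems 1 and 3, at every continuity point of $a$, the asymptotic gain in accuracy from them tends to zero with $\epsilon$. On paths and constant-height grids, in contrast, recovery is impossible without them.

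## 5 Discussion

We showed that for finite groups, inference on grids can be done in near-linear time up to the statistical limit. Side information enters only as an accounting device in the proof.

The constants in Theorem 1 come from limit theorems, and we have no bound on them as $\lambda\downarrow\lambda_c$. The optimal accuracy remains undetermined at any jump of $a$, including a possible jump at $\lambda_c$. It would also be interesting to treat other noise distributions, and continuous groups in $d\ge3$, where phases can drift without forming an interface.

## Appendix A: Further Discussion of Related Work

**Synchronization on lattices.** Sampling the posterior on overlapping blocks and aligning the samples is the strategy of El Alaoui (2021). His algorithm takes quadratic time, and uses side information to make the block overlaps concentrate. El Alaoui and Montanari (2021) obtain optimal local algorithms on amenable graphs when a small fraction of the labels is revealed. Lemma 2 and Theorem 3 are entropy arguments in the same spirit. Stage 2 is a variant of the multiscale schemes of Abbe et al. (2018) and Gács (1986). Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) give explicit lower bounds on the threshold. For two labels and $d=2$, the posterior is a planar Ising model, so exact inference in polynomial time was already possible in that case.

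**Percolation.** Theorem 2 is an inference counterpart of the Grimmett–Marstrand theorem. Diskin et al. (2026) recently gave a new proof of that theorem, which also searches along many disjoint paths for points lying between two regions. They find these points using the FKG inequality, whereas we use an entropy bound.

**Information inequalities.** Lemma 5 is a known form of Shearer's inequality, and Lemma 7 is a standard change of measure. Lemma 6 uses a sequential coupling in the manner of Marton (1986). Revealing random coordinates to lower conditional entropy, as in Lemma 4, goes back to Montanari (2008) and Raghavendra and Tan (2012).

## Appendix B: Omitted Proofs

### B.1 Proofs from Section 2

**Proof of Lemma 1.** The field $F(\theta_x,\nu_x^R)$ is stationary and finitely dependent. It approximates $F(\theta_x,\nu_x)$ in $L^1$ as $R\to\infty$, which gives the first claim.

For the second, let $|x-y|>R$. Conditioning on $X$ and the labels outside $B_R(x)$ shows that the covariance of the terms at $x$ and $y$ is at most $\mathbb E\|\nu_0^R-\nu_0\|_1$ in absolute value. This tends to $0$ as $R\to\infty$. ∎

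**Proof of Lemma 2.** For $e=(u,v)$, write $\theta_e=\theta_u^{-1}\theta_v$. Let $\alpha_e$ be its law given all measurements except $X_e$. Let $\alpha_e^R$ be its law given also the labels outside $B_R(0)$. The limit
$$\mathrm{gap}_e(\lambda)=\lim_{R\to\infty}\mathbb E\|\alpha_e^R-\alpha_e\|_2^2$$
depends on $e$ only through its direction.

Now work in $\Lambda_n$, with set of boundary vertices $\partial$. Let $\alpha_e^-$ be the law of $\theta_e$ given the other measurements in $\Lambda_n$, and $\alpha_e^+$ its law given also $\theta_\partial$. By the Markov property, $\alpha_e^-,\alpha_e,\alpha_e^R,\alpha_e^+$ is a martingale for large $R$. Hence $\mathbb E\|\alpha_e^+-\alpha_e^-\|_2^2\ge\mathrm{gap}_e$.

We differentiate $I(\theta_\partial;X)=H(X)-H(X\mid\theta_\partial)$ in the signal strength of one edge at a time, using $H(X)=H(X_{-e})+H(X_e\mid X_{-e})$. This gives
$$\frac{d}{d\lambda}I(\theta_\partial;X)=\sum_e\mathbb E\big[\Psi(\alpha_e^+)-\Psi(\alpha_e^-)\big],\qquad \Psi(\alpha)=\sum_g\big(\alpha(g)-\tfrac1q\big)\log\big(1+\lambda(q\alpha(g)-1)\big).$$
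With $y=q\alpha(g)-1\in[-1,q-1]$, the second derivative of the $g$-th summand is $q\lambda(2+\lambda y)/(1+\lambda y)^2\ge\lambda/q$. So the derivative of the information is at least $\frac{\lambda}{2q}\sum_e\mathrm{gap}_e$. Its integral over $\lambda$ is at most $|\partial|\log q=o(n^d)$. Therefore all gaps vanish for almost every $\lambda$.

Fix such a $\lambda$, and let $E$ be the edge set of a finite box. Consider two laws of $X_E$. The first is conditional on the other measurements. The second is conditional also on the labels outside $B_R(0)$, in the limit $R\to\infty$. Both are strictly positive.

Since the gaps vanish, their single-coordinate conditionals agree at the realized value of $X_E$. Every value of $X_E$ has probability bounded below given all labels and all other measurements, so almost surely these conditionals agree at every value. Strictly positive laws with the same single-coordinate conditionals are equal.

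The noise channel is invertible, so the two corresponding laws of $(\theta_e)_{e\in E}$ are equal too. By Bayes' rule they remain equal after conditioning on $X_E$. Finally, every invariant function of the labels in the box is a function of $(\theta_e)_{e\in E}$. ∎

**Proof of Proposition 1.** If $\Gamma$ is trivial there is nothing to prove. Otherwise we construct the phase at level $\lambda_1$ for all large $r$. The construction at $\lambda_3$ is identical.

For a cell $Q$, a *template* $w=(w_x:G\to[0,1])_{x\in Q}$ and a coset $h\in\Gamma$, define the score
$$S_w(h)=\frac1{|Q||N|}\sum_{x\in Q}\sum_{k\in h}w_x(k^{-1}\theta_x).$$
We have
$$\mathbb E\nu_0(\theta_0)-\mathbb E\nu_0(k^{-1}\theta_0)=\tfrac12\,\mathbb E\|\nu_0-\nu_0(k^{-1}\cdot)\|_2^2 .$$
This is zero for $k\in N$, and at least some $4\Delta>0$ for $k\notin N$.

Restrict attention to the finitely many templates whose entries are multiples of $\Delta/2$. Let $E_w$ be the event that one score exceeds all the others by at least $2\Delta$. This event is invariant. For the template obtained by rounding $\nu$ down, it has probability $1-o_r(1)$ by Lemma 1(1). By regularity,
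$$\mathbb E\max_w\Pr(E_w\mid X)=\mathbb E\max_w\Pr(E_w\mid\mathcal T)=1-o_r(1).$$
Martingale convergence gives a finite-range choice $w(X)$ with $\Pr(E_{w(X)})=1-o_r(1)$.

Let $s$ be the coset maximizing $S_{w(X)}$. Break ties by a fixed order on $\theta_{x_0}^{-1}h$, where $x_0$ is the corner of $Q$. Then $s$ transforms under shifts as required. By Lemma 1(2), with probability $1-o_r(1)$ every score differs from its $\mathcal T$-conditional mean by less than $\Delta$. So for large $r$ there is a $\mathcal T$-measurable $\bar s$ with $\Pr(s\ne\bar s)\le\delta/4$.

Each left-hand side in (a)–(c) is an invariant function of finitely many labels, once the other variables are fixed. It can be predicted with error at most $\delta/2$ given the labels at infinity. By regularity, the same error is achievable without them. For (b), this uses that $(\tau,X'')$ is generated from $X$ with independent randomness, so conditioning on it changes none of the conditional laws of $\theta$. Martingale convergence then gives finite-range predictors with error at most $\delta$.

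Finally, the event $\{\theta_x\in st\}$ is invariant for each $t\in G$, and $\nu_x$ is constant on cosets of $N$. Hence
$$\mathbb E\max_t\Pr(\theta_x\in st\mid X)\ge\mathbb E\max_t\nu_x(\bar st)-\delta/4=|N|a(\lambda_1)-\delta/4 .$$
A finite-range approximation gives $t_x$. Apart from (c), there are only finitely many rules up to translation, so they have a common range $R$. ∎

### B.2 Proof of Theorem 2

We first fix constants that do not depend on $\delta$. With $C_0$ from Lemma 6, set
$$\varepsilon=1-\frac{\lambda_2}{\lambda_1},\qquad C_1=\frac{1+C_0+\log q}{\varepsilon},\qquad c_0=\frac\beta d,\qquad C_2=\frac4{c_0}\Big(1+\frac{24C_1}{c_0}\Big).$$
Let $M\ge2C_2$ be an even integer. Let $f(t)=h_2(t)+t\log q$, where $h_2$ is the binary entropy. Take $\delta\le1/14$ so small that
$$\delta_1:=f(7\delta)/\varepsilon\le\frac{c_0^2}{256(M+1)} .$$
Proposition 1 now supplies $r$ and $R$, and Lemma 7 supplies $\chi$. Put $\kappa_0=\delta/(\chi(1+C_0))$. Choose $j\ge1$ with $A2^{-j}\le\kappa_0$, and let $2\rho=M^j$. Finally, choose $D$ larger than the ranges of all rules for cells, and pairs of cells, of one window.

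Fix the $L$ windows. A *line* is a window together with a full axis-parallel row of its cells. Each cell lies on at most $d2^d$ lines. For an event $F$ determined by $(\theta,\sigma,X)$, we write $\Pr_F$ and $H_F$ for probability and entropy conditional on $F$.

**Lemma 3 (Relative phases have low entropy).** Let $\Pr(F)\ge e^{-K}$, where $L\le K\le\kappa_0J$. Let $\mu$ be a mixture of uniform distributions on lists of $J$ cells, each list taking one cell from each of $J$ distinct lines. Draw $z_1,\dots,z_m$ from $\mu$, independently of each other and of everything else. Then
$$H_F(\phi_{z_1},\dots,\phi_{z_m}\mid z_1,\dots,z_m)\le C_1K+\delta_1m .$$

**Proof.** Draw $(\theta,\sigma,X)$ from $\Pr_F$. Generate $\tau$ and $X'$ as in the reference process, and set $\theta'=\theta\tau$ and $\sigma'=\sigma\tau$. Then $\sigma'$ is uniform. By data processing, the law of $(\sigma',X')$ has divergence at most $K$ from the planted law at $\lambda_2$. Generate $X''$ by Lemma 6, so that $(\sigma',X'')$ is exactly planted at $\lambda_3$.

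For now fix $z_1,\dots,z_m$, and let $O=(\phi_{z_i})_{i\le m}$. We bound $H_F(O\mid\theta',X')$ from both sides.

*Lower bound.* Let $\xi$ be the noise of $(\theta,X)$, and $\xi'$ that of $(\theta',X')$. Then $\xi'$ is obtained by degrading $\xi$. The labeling $\theta'$ is independent of $(O,\xi')$, so $H_F(O\mid\theta',X')=H_F(O\mid\xi')$.

Given $F\cap\{O=o\}$, the law of $\xi$ has divergence at most $K+\log(1/\Pr_F(O=o))$ from $\pi_{\lambda_1}^{\otimes}$. The information $I_F(O;\xi')$ is at most the average divergence of the conditional law of $\xi'$ from $\pi_{\lambda_2}^\otimes$. Lemma 5 therefore gives $I_F(O;\xi')\le(1-\varepsilon)(K+H_F(O))$, and so
$$H_F(O\mid\theta',X')\ge\varepsilon H_F(O)-K.\tag{2}$$

*Upper bound.* Ordinary degradation of $X'$ does not depend on $O$. So Lemma 6 and convexity of divergence give $I_F(O;X''\mid\theta',X')\le C_0K$, and
$$H_F(O\mid\theta',X')\le C_0K+H_F(O\mid\theta',X'').\tag{3}$$

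Assign each cell $z$ to one of the $L$ windows containing it, and let $z^\circ$ be the corner cell of that window. Reveal the $L$ corner phases $s''_{z^\circ}(\sigma',X'')$, at a cost of at most $L\log q$ nats. Then predict $\phi_z$ by
$$s''_{z^\circ}(\sigma',X'')\;T''_{z^\circ z}(X'')\;s''_z(\theta',X'')^{-1}.$$
This is correct if (c) holds for $\sigma'$ and (b) holds for both $\theta$ and $\sigma$, because the common factor $T_z$ cancels.

Rule (c) fails with probability at most $\delta$, since $(\sigma',X'')$ is exactly planted. For (b), the chain rule shows that the law of $(\theta,X,\tau,X',X'')$ has divergence at most $(1+C_0)K$ from the reference process. The same holds with $\sigma$ in place of $\theta$. By Lemma 7, each of these two failures has $\mu$-average probability at most $2\delta+\chi(1+C_0)K/J\le3\delta$.

The $\mu$-average prediction error is thus at most $7\delta$. By Fano's inequality and concavity of $f$, the average of $H_F(O\mid\theta',X'')$ over $z_1,\dots,z_m$ is at most $L\log q+mf(7\delta)$. Combining this with (2), (3) and $L\le K$ proves the lemma. ∎

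An *$(i,K,J)$-certificate* consists of an event $F$ with $\Pr(F)\ge e^{-K}$, where $K\ge L$, and $J$ segments of length at most $M^i$ on distinct lines. We require that the $\Pr_F$-probability that $\phi$ differs at the two ends, averaged over the segments, is at least $c_0$.

**Lemma 4 (One round of search).** Suppose there is an $(i,K,J)$-certificate with $i\ge1$ and $K/J\le\kappa_0$. Then there is an $(i-1,K',J')$-certificate with $K'/J'\le C_2K/J$, in which the ends of every segment differ with conditional probability at least $1/2$.

**Proof.** Place $M+1$ marks in order along each segment, from one end to the other, with gaps of at most $M^{i-1}$. Repetitions are allowed. The uniform distribution $\mu$ on marks satisfies the hypothesis of Lemma 3.

Take $m=\lceil C_1K/\delta_1\rceil$. The entropy in Lemma 3 is then at most both $3C_1K$ and $2\delta_1m$. The terms of its chain rule expansion are nonincreasing, by exchangeability. So the entropy of $\phi$ at a fresh random mark, given the first $m$ marks and their values, is at most $2\delta_1$.

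Let $o$ record the $m$ marks and their values. Let $F_o$ be the intersection of $F$ with the event that those marks take those values. On average over $o$:

- $\log(\Pr(F)/\Pr(F_o))$ is at most $3C_1K$;
- the mean of $H_{F_o}(\phi_z)$ over marks $z$ is at most $2\delta_1$;
- the mean over segments of $\Pr_{F_o}(\text{ends differ})$ is at least $c_0$.

The third quantity is at least $c_0/2$ with probability at least $c_0/2$. Each of the first two exceeds $8/c_0$ times its bound with probability at most $c_0/8$. Fix an outcome $o$ that is favorable in all three respects, and let $K'=(1+24C_1/c_0)K$. Then $\Pr(F_o)\ge e^{-K'}$.

Let $\hat\phi_z$ be the most likely value of $\phi_z$ given $F_o$. Then $\Pr_{F_o}(\phi_z\ne\hat\phi_z)\le H_{F_o}(\phi_z)$. For a segment, let $U$ be the sum of these error probabilities over its marks. The mean of $U$ over segments is at most $16(M+1)\delta_1/c_0\le c_0/16$.

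Consequently $\hat\phi$ differs at the ends of at least a $c_0/2-c_0/16$ fraction of the segments, and $U>1/2$ for at most a $c_0/8$ fraction. So at least $c_0J/4$ segments have $U\le1/2$ and two consecutive marks with different values of $\hat\phi$. One such pair of marks from each of these segments, together with $F_o$, forms the new certificate. ∎

**Proof of Theorem 2.** Suppose the event $F$ that all $L$ windows are mixed has probability greater than $e^{-AL}$.

In a mixed window, two independent uniform cells have different values of $\phi$ with probability at least $\beta$. Move from one to the other one coordinate at a time. A union bound shows that two independent uniform cells on a uniformly random line differ with probability at least $\beta/d=c_0$. By averaging, there is a deterministic choice of one pair of cells on every line that forms a $(j,AL,J)$-certificate with $F$. Since $d\ge2$, we have $J=Ld(2\rho)^{d-1}\ge LM^j$.

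Apply Lemma 4 $j$ times. This is permitted because at every stage
$$K/J\le AC_2^{\,j}/M^j\le A2^{-j}\le\kappa_0 .$$
We obtain pairs of adjacent cells, each with $\phi_z\ne\phi_{z'}$ with conditional probability at least $1/2$.

However, if (a) holds at $(z,z')$ for both $\theta$ and $\sigma$, then $\phi_z=\phi_{z'}$. By Lemma 7, the average of these conditional probabilities is at most $2(2\delta+\chi\kappa_0)\le6\delta<1/2$. This is a contradiction. ∎

### B.3 Remaining Proofs from Section 3

**Proof of Corollary 1.** Assume $\alpha<1$. Apply Theorem 2 with $\beta=\alpha/4$ and a constant $A\ge5$ chosen below. Let $\ell_0\ge D$ be a multiple of $\rho$. On the enlarged block, the truth and the posterior sample satisfy the hypothesis of the theorem.

The windows inside the block are indexed by a cube in $\mathbb Z^d$. Adjacent unmixed windows have the same dominant value of $\phi$, since they share half of their cells and $\beta<1/4$.

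Take two windows in a common two-dimensional slice of this cube, and suppose that no path of unmixed windows in the slice joins them. A minimal vertex set separating two sites of a square grid is connected once diagonal steps are allowed (Timár, 2013). So some such connected set of $k\ge1$ mixed windows separates the two or contains one of them.

This set lies within distance $k$ of one of the two windows. Otherwise its bounding rectangle would contain neither window and would not disconnect the slice. There are at most $2(2k+1)^264^k$ such sets, so a union bound over $k$ gives probability at most $Ce^{-A}$, for an absolute constant $C$. Changing one coordinate at a time, any two windows are joined by an unmixed path except with probability $Cde^{-A}$.

The block is tiled by disjoint windows. Thus for independent uniform cells $z,z'$ in it,
$$\mathbb E\,\mathrm{err}(\hat s)\le\Pr(\phi_z\ne\phi_{z'})\le2\beta+Cde^{-A}.$$
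This is at most $\alpha$ for large $A$. ∎

**Proof of Theorem 1.** Assume $\eta<1/16$. Choose $\lambda_3<\lambda_2<\lambda_1<\lambda$ as in Section 2, with $a(\lambda_1)\ge a(\lambda-)-\eta$. Put
$$b_k=2^k\lceil36d/\eta\rceil,\qquad \gamma_0=\tfrac12(4b_0)^{-2d}.$$
Apply Corollary 1 with $\alpha=\eta\gamma_0$ and $\delta\le\eta$. By Markov's inequality, each $\ell_0$-block has error at most $\eta$, except with probability $\gamma_0$.

Set $\ell_{k+1}=b_k\ell_k$ and apply Lemma 8 repeatedly. The error bound stays below $\eta+\sum_k18d/b_k\le2\eta$. The failure bounds $\gamma_{k+1}=(2b_k)^{2d}\gamma_k^2$ satisfy
$$(4b_{k+1})^{2d}\gamma_{k+1}=\big((4b_k)^{2d}\gamma_k\big)^2,$$
so $\gamma_k\le2^{-2^k}$.

Let $n'$ be the number of cells per side of $\Lambda_n$ after removing a margin of $\ell_0$ cells, and place the origin of the blocks at the corner of what remains. Take the largest $k$ with $2\ell_{k+1}\le n'$. For the last merge, from level $k$, use the factor $b=\lfloor n'/2\ell_k\rfloor\in[b_k,b_kb_{k+1}]$ in place of $b_k$. The resulting block covers a $1-o(1)$ fraction of $\Lambda_n$, and the remaining vertices are labeled arbitrarily. Its error is at most $2\eta$, except with probability $(2b)^{2d}\gamma_k^2=o(1)$.

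Let $g\in G$ represent the optimal shift for this block. If $\hat s_z=gs_z$ and $x\in Q_z$, then Stage 3 outputs $g\theta_x$ with conditional probability $\mathbf 1\{\theta_x\in s_zt_x\}/|N|$. These variables are finitely dependent and have mean at least $a(\lambda_1)-\delta$. The law of large numbers, applied to them and then to the randomness of Stage 3, gives
$$\mathrm{acc}(\hat\theta)\ge a(\lambda_1)-\delta-2\eta-o(1)\ge a(\lambda-)-5\eta$$
with probability $1-o(1)$. Rescaling $\eta$ gives the stated bound.

Stages 1 and 3 take constant time per vertex. Stage 2 has $O(\log n)$ levels. At each level, the majority votes cost $O(n^d)$ in total. The search costs $O(b^{2d})$ per merged block, which is at most a constant times the volume of that block. ∎

**Proof of Theorem 3.** Append to $Z$ the estimator's internal randomness and the shift $g$ attaining its accuracy, and call the result $Z^+$. Then $I(\theta;Z^+\mid X)\le\kappa n^d+\log q$. It suffices to bound the average probability of guessing $\theta_x$ itself from $(X,Z^+)$.

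Fix $R$, and discard the $o(n^d)$ vertices $x$ with $B_{R+1}(x)\not\subseteq\Lambda_n$. Split the others into $(2R+2)^d$ classes by their coordinates modulo $2R+2$. For a class $V$, let $\mathcal K$ consist of $X$ and the labels outside $\bigcup_{x\in V}B_R(x)$. Given $\mathcal K$, the labels $\theta_x$ for $x\in V$ are independent, with laws $\nu_x^R$. Hence
$$\sum_{x\in V}I(\theta_x;Z^+\mid\mathcal K)\le I(\theta_V;Z^+\mid\mathcal K)\le\kappa n^d+\log q .$$
Summing over classes, and using the inequalities of Pinsker and Jensen,
$$\mathbb E\,\mathrm{acc}(\hat\theta)\le\mathbb E\max_g\nu_0^R(g)+\sqrt{(2R+2)^d\kappa}+o(1).$$
Choose $R$ large and then $\kappa$ small. ∎

### B.4 Proofs from Section 4

Examples 2 and 3 follow directly from Theorems 1 and 3.

**Proof of Example 1.** Let $m_x$ and $m_x^R$ be the means of $\nu_x$ and $\nu_x^R$, so that $\mathbb E|m_0|=2a(\lambda)-1$.

Suppose $\lambda<\lambda_c$. For $|u-v|>R$ we have $\mathbb E|\mathbb E[\theta_u\theta_v\mid X]|\le\mathbb E|m_u^R|$, which tends to $0$ as $R\to\infty$. Next, the Gaussian observations satisfy $I(\theta;Z\mid X)\le\kappa n^d$. Apply Theorem 3 with side information $(Z,\theta_v)$. It shows that the average over $u$ of $\mathbb E|\mathbb E[\theta_u\mid X,Z,\theta_v]|$ vanishes as $n\to\infty$ and then $\kappa\to0$, uniformly in $v$. Hence so does (1). Both thresholds are therefore at least $\lambda_c$.

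Suppose $\lambda>\lambda_c$. By Theorem 1, $\mathbb E(n^{-d}\sum_x\hat\theta_x\theta_x)^2$ is bounded away from zero. Expanding the square and applying Cauchy–Schwarz bounds it by the square root of (1), for every $\kappa$. So $\lambda_{\rm box}\le\lambda$.

Finally, degrade to a regular level above $\lambda_c$. There $\mathbb E[\theta_u\theta_v\mid X]=\mathbb E[\theta_u\theta_v\mid\mathcal T]$. As in Lemma 1, this differs from $m_um_v$ by $o(1)$ in $L^1$ as $|u-v|\to\infty$. Approximating by $m^R$ gives $\mathbb E|m_um_v|\to(\mathbb E|m_0|)^2>0$. So $\lambda_{\rm pair}\le\lambda$. ∎

## Appendix C: Information Inequalities

**Lemma 5 (Degradation contracts information).** Let $Q$ be any law of the noise on a finite edge set, and let $Q'$ be its image under degradation from $\lambda_1$ to $\lambda_2$. Then
$$\mathrm{KL}(Q'\|\pi_{\lambda_2}^\otimes)\le\frac{\lambda_2}{\lambda_1}\,\mathrm{KL}(Q\|\pi_{\lambda_1}^\otimes).$$

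**Proof.** Let $S$ be the random set of retained edges. By convexity, the left side is at most $\mathbb E_S\mathrm{KL}(Q_S\|\pi_{\lambda_1}^{\otimes S})$. Expand this by the chain rule in a fixed order of the edges. The term for $e\in S$ can only increase if we condition on all earlier edges, rather than on those in $S$ alone. Each edge belongs to $S$ with probability $\lambda_2/\lambda_1$. ∎

**Lemma 6 (Restoring independent noise).** Let $c=(1-\lambda_3/\lambda_2)/q$ and $C_0=2/c^3$. Suppose that $\sigma'$ is uniform, and that $(\sigma',X')$ has divergence at most $K$ from the planted law at $\lambda_2$. Then one can generate $X''$ from $(\sigma',X')$ so that:

1. $(\sigma',X'')$ is exactly planted at $\lambda_3$;
2. the law of $X''$ given $(\sigma',X')$ has expected divergence at most $C_0K$ from ordinary degradation of $X'$.

**Proof.** Let $\xi'$ be the noise of $(\sigma',X')$. Order the edges, and let $\mu_e$ be the law of $\xi_e'$ given $\sigma'$ and $\xi'_{<e}$. Put $\Delta_e=\|\mu_e-\pi_{\lambda_2}\|_1$. The chain rule and Pinsker's inequality give $\sum_e\mathbb E\Delta_e^2\le2K$.

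Let $\Pi$ be the one-edge degradation kernel. Its entries are at least $c$. Define
$$\Pi_e(\cdot\mid g)=\begin{cases}\Pi(\cdot\mid g)+\frac{\lambda_3}{\lambda_2}(\pi_{\lambda_2}-\mu_e)&\text{if }\Delta_e\le c,\\[2pt] \pi_{\lambda_3}&\text{otherwise.}\end{cases}$$
In both cases $\Pi_e$ is a probability kernel with $\mu_e\Pi_e=\pi_{\lambda_3}$. In the first case, the $\chi^2$ bound gives $\mathrm{KL}(\Pi_e(\cdot\mid g)\|\Pi(\cdot\mid g))\le\Delta_e^2/c$. In the second, this divergence is at most $\log(1/c)\le\Delta_e^2/c^3$.

Draw $\xi''_e\sim\Pi_e(\cdot\mid\xi_e')$, conditionally independently over the edges, and set $X''_{uv}=(\sigma_u')^{-1}\xi''_{uv}\sigma_v'$. Given $\sigma'$, $\xi'_{<e}$ and $\xi''_{<e}$, the variable $\xi''_e$ has law $\pi_{\lambda_3}$. This proves the first claim. Summing the divergences proves the second. ∎

**Lemma 7 (Generalization bound).** Let $P$ be the reference process or one of its marginals. Let $E_1,\dots,E_J$ be events with $P(E_i)\le\delta$, where $E_i$ is determined within distance $R+r$ of the cell $z_i$. Suppose that no cell occurs more than $d2^d$ times among the $z_i$. There is $\chi=\chi(r,R,d)$ such that for every law $Q$,
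$$\sum_iQ(E_i)\le2\delta J+\chi\,\mathrm{KL}(Q\|P).$$

**Proof.** Split the events into $\chi$ classes, so that the events in one class depend on disjoint boxes and are therefore independent under $P$. Let $V$ count the events that occur in a class of size $J'$. The Donsker–Varadhan inequality gives
$$\mathbb E_QV\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^V\le\mathrm{KL}(Q\|P)+(e-1)\delta J'.$$
Sum over the classes. ∎

## Appendix D: Merging Blocks

A $b\ell$-block contains $(2b-1)^d$ $\ell$-blocks, and the $b^d$ of them with even indices tile it. Given estimates $\hat s^B$ on the $\ell$-blocks, we merge them as follows.

1. For adjacent $B,B'$, let $v_{BB'}$ be the most frequent value of $\hat s_z^B(\hat s_z^{B'})^{-1}$ on their overlap.
2. Search for a ball of radius $4$ in the index grid such that, after deleting it, the equations $\hat g_B\hat g_{B'}^{-1}=v_{BB'}$ have a solution in $\Gamma$. Each candidate is tested by breadth-first search.
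3. Output $\hat g_B^{-1}\hat s^B$ on each surviving block of the tiling. Use arbitrary values on the other blocks, or everywhere if the search fails.

**Lemma 8.** Let $\ell\ge\ell_0$ and $\eta'<1/8$. Suppose each $\ell$-block has error at most $\eta'$ except with probability $\gamma$, and that this event depends only on variables and random choices within $\ell_0$ cells of the block. Then the merged estimate has error at most $\eta'+18d/b$, except with probability $(2b)^{2d}\gamma^2$. It has the same locality property.

**Proof.** Call a block *bad* if its error exceeds $\eta'$. Blocks at index distance at least $5$ are bad independently. So, except with probability $(2b)^{2d}\gamma^2$, all bad blocks lie in one ball of radius $4$. Assume this holds.

For every other block $B$, let $g_B$ be its optimal shift. On the overlap of two adjacent such blocks, at most a $4\eta'<1/2$ fraction of the cells is wrong in either estimate. Hence $v_{BB'}=g_Bg_{B'}^{-1}$, and the search succeeds. Moreover, $\hat g_B^{-1}g_B$ is constant along any path that avoids both the ball containing the bad blocks and the ball found by the search.

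In each coordinate, these two balls project onto at most $18$ values. Consider the indices that avoid these values in every coordinate. Since $d\ge2$, any two of them are joined by a path avoiding both balls, obtained by changing one coordinate at a time. They include all but an $18d/b$ fraction of the tiling blocks. On each of these, the output has error at most $\eta'$ with respect to one common shift. Locality is inherited from the inputs. ∎
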